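\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dprod}[2]{\langle #1, #2\rangle}
\begin{document}
\title{Iterated Binding and the Shannon Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
We determine the optimal memory-capacity ratio of a vector symbolic architecture that stores relatively few, highly complex objects. Recovering a superposition of $k$ random terms, each binding $n$ atoms from a vocabulary of size $d$, at signal-to-noise ratio $P$ requires about $2kn\log d/\log(1+P)$ dimensions. For a wide range of parameters we attain this bound, including its constant, with a single bilinear binding operation $V\times V\to V$. The terms may be nested in any way, and a polynomial time decoder returns all of them exactly. For tuples, the ordinary Hadamard product attains the bound with designed sign codes, whereas decoding random sign codes is as hard as learning parity with noise. A third construction decodes arbitrary sets of terms in nearly optimal dimension.
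\end{abstract}

\newpage
\section{Intro}
Qiu \cite{qiu} compares the binding operations of vector symbolic architectures (VSA) and hyperdimensional computing (HDC). The tensor product \cite{smolensky} has errorless linear unbinding and detection, but needs $d^n$ dimensions to bind $n$ of $d$ atoms. Iterated representations, built from one bilinear map $V\times V\to V$ such as convolution \cite{plate}, keep a fixed dimension but cannot have errorless linear unbinding. That paper argues that the Hadamard and tensor products have equal memory-capacity ratios, and notes that the comparison breaks down when many elements are bound and few are superimposed.

We study that remaining case. Given a noisy sum of $k$ bound terms, we ask how small the dimension can be if the terms are to be recovered exactly, and whether they can be found without searching through $d^n$ candidates. At signal-to-noise ratio $P$, the answer is governed by
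\[
N^*=\frac{kn\log d}{\Gamma},\qquad \Gamma=\tfrac12\log(1+P).
\]
\begin{enumerate}
\item No representation can recover random terms in dimension $(1-\epsilon)N^*$ (Theorem \ref{Thm:Lower}).
\item For tuples, the Hadamard product with designed sign codes works in dimension $(1+\epsilon)N^*$, up to rounding $\log_2 d$, and in polynomial time (Theorem \ref{Thm:Hadamard}).
\item Our main result is that one bilinear operation does the same for randomly labeled terms of arbitrary, unknown shape, once $k$ exceeds a polynomial in $nd$ and $d$ exceeds a polynomial in $\log k$ (Theorem \ref{Thm:Main}).
\item Any fixed set of $k$ terms, however correlated, can be recovered in polynomial time in dimension $(k+n^4)\,n^{1+o(1)}\log^3(kd)$ (Theorem \ref{Thm:Worst}).
\end{enumerate}
The first three statements assume $k\le\exp(n^{1/10})$. The decoders are nonlinear, so they do not conflict with the negative results of \cite{qiu}.

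Recovering the factors of a bound vector is known as the factorization problem. The capacity analyses in \cite{thomas,clarkson} concern tasks such as testing a given query. The standard factorization method is the resonator network \cite{frady,kent}. It empirically searches a number of candidates quadratic in the dimension, and it can fail where exhaustive search succeeds \cite{snyder}. A recent approach to recursive binding in bounded memory is \cite{pence}. The closest work is due to Raviv \cite{raviv}, who factors noiseless bindings using linear codes, and to Deng and Raviv \cite{deng}, who decode noisy superpositions efficiently using Reed--Solomon codes concatenated with Hadamard codes. These two schemes use a commutative and associative binding, which forgets nesting, and they do not attain $N^*$ under noise. We know of no earlier VSA that provably attains $N^*$ with efficient decoding.

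Without the requirement that codewords be produced by binding, the problem is unsourced random access \cite{polyanskiy}, where sparse regression codes have been used to approach capacity \cite{fengler}. From that area we borrow the ideas of decoding a few users per slot with a shared linear code \cite{ordentlich} and of first decoding a short preamble \cite{vem}. We also use hashing by subsampled Fourier transforms \cite{li}, code concatenation \cite{forney}, hashing of subexpressions \cite{ershov}, compressed Bloom filters \cite{mitzenmacher}, and recovery of multisets from power sums \cite{eppstein}. The new difficulty is to make the entire code closed under one bilinear map with no loss in rate.

\section{Superposition and the Shannon Limit}
A \emph{term} is either one of $d\ge2$ atoms or an ordered pair $(A,B)$ of terms. It is thus a binary tree with labeled leaves. Its \emph{order} is its number of leaves, and its \emph{shape} is the unlabeled tree. There are at most $4^{s-1}d^s$ terms of order $s$. A tuple is a term of the form $(v_1,(v_2,(\cdots,v_n)))$.

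\begin{definition}[Iterated Representation]
An \textbf{iterated representation} consists of a space $V=\R^N$, a bilinear map $\psi:V\times V\to V$, and an embedding $E$ of the terms as unit vectors such that
\[
E((A,B))=\psi(E(A),E(B)).
\]
\end{definition}

This extends the definition in \cite{qiu} from tuples to all shapes. Since one exact real number can hold unlimited information, a count of dimensions needs a limit on precision. We model this by noise.

\begin{definition}[Noisy Superposition]
The \textbf{noisy superposition} of $T_1,\cdots,T_k$ at signal-to-noise ratio $P$ is
\[
Y=\sum_{i=1}^k E(T_i)+Z,\qquad Z\sim\mathcal N\Big(0,\frac{k}{PN}I_N\Big).
\]
A decoder succeeds if it outputs exactly the multiset $\{T_1,\cdots,T_k\}$.
\end{definition}

After a successful decoding, every detection and unbinding query can be answered without error. Throughout, $P>0$ is fixed, logarithms are natural unless marked, and limits are taken as $n\to\infty$. Our representations are drawn at random, independently of the terms, and are known to the decoder.

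\subsection{A Lower Bound for Every Representation}

\begin{theorem}[The Shannon Limit]\label{Thm:Lower}
Let $E$ be any map from terms to the unit ball of $\R^N$. Let $T_1,\cdots,T_k$ have a fixed shape of order $n$ and independent uniform labels. If some decoder fails with probability at most $\eta$, then
\[
N\Gamma\ge(1-\eta)kn\log d-k\log k-\log2.
\]
In particular, $N\ge(1-o(1))N^*$ if $\eta\to0$ and $\log k=o(n\log d)$.
\end{theorem}
\begin{proof}
This is the usual converse for the Gaussian channel \cite{cover}. The vectors $E(T_i)$ are independent, so their sum has total variance at most $k$. The mutual information between the multiset and $Y$ is therefore at most $N\Gamma$. The multiset takes at most $d^{nk}$ values and has entropy at least $kn\log d-\log k!$. Fano's inequality gives the result.
\end{proof}

\subsection{Hardness of Random Codes}
In a \emph{Hadamard representation} of tuples, each atom $v$ has a code $e_j(v)\in\{\pm1\}^N$ for each position $j$. A tuple is embedded as $N^{-1/2}e_1(v_1)\odot\cdots\odot e_n(v_n)$. The usual choice is independent Rademacher codes, and this choice leads to a cryptographic problem. In \emph{learning parity with noise} (LPN), one must find a uniform $s\in\F_2^n$ from samples $(a_t,\dprod{a_t}{s})$, where the $a_t$ are uniform and each label is flipped independently with probability $1/4$.

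\begin{theorem}[Rademacher Codes and LPN]\label{Thm:LPN}
Let $d,k,N$ be at most polynomial in $n$, with $k/\log n\to\infty$. Suppose a polynomial time decoder recovers $k$ uniform tuples from their noisy superposition under independent Rademacher codes with probability at least $1/2$. Then LPN can be solved in polynomial time with probability at least $1/2-o(1)$.
\end{theorem}
\begin{proof}
Take $N$ samples. For each $j$, pick distinct random atoms $v_j^0,v_j^1$. Draw all codes at random, except that $e_j(v_j^1)_t=(-1)^{a_{tj}}e_j(v_j^0)_t$. The codes are then independent Rademacher vectors, and the tuple $(v_j^{s_j})_j$ is uniform and independent of them. Sample $t$ reveals coordinate $t$ of its unnormalized embedding, flipped with probability $1/4$.

We turn the flips into Gaussian noise, in the manner of \cite{mawu}. Let $\phi_\pm$ be the density of $\mathcal N(\pm1,k/P)$ and put $g_\pm=(3\phi_\pm-\phi_\mp)/2$. Then $\frac34g_\pm+\frac14g_\mp=\phi_\pm$. The function $g_\pm$ is negative only where $|y|>k\log3/(2P)$, so its negative part has mass $e^{-\Omega(k)}$. Replace each observed sign by a draw from the normalized positive part of the corresponding $g_\pm$, add $k-1$ random tuples, and rescale. The result is within total variation $Ne^{-\Omega(k)}=o(1)$ of a noisy superposition. Decoding it and removing the known tuples reveals $s$.
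\end{proof}

\subsection{Summary}
No binding operation stores more than $\Gamma$ nats per dimension. With the customary random codes, efficient recovery in any polynomial dimension would solve LPN. We therefore need to design the codes.

\section{Capacity of Hadamard Representations}
Let $p$ be prime and $\omega=e^{2\pi i/p}$. A character of $\F_p^\ell$ is a map $m\mapsto\omega^{\dprod{y}{m}}$. If $\chi(m)$ lists the values of several characters, then $\chi(m+m')=\chi(m)\odot\chi(m')$. Hence any code made of characters is compatible with the Hadamard product.

Put $\nu=1$ if $p=2$ and $\nu=2$ otherwise, and regard characters as taking values in $\R^\nu$. \emph{Noise of power} $\sigma^2$ means a centered Gaussian vector in $\R^\nu$ with covariance $(\sigma^2/\nu)I$.

\subsection{Sharing One Linear Code}
All superimposed elements must use the same linear code, so their decoding errors may be linearly dependent. The next lemma shows that this asymptotically costs nothing.

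\begin{lemma}[Symmetry and Information]\label{Lm:Sym}
For every $\delta>0$ there is $K_0=K_0(\delta,P)$ with the following property. Let $K\ge K_0$, let $\kappa\in[K,2K]$ be an integer, and let $p$ be any prime. Let $X$ be uniform on $\F_p^\kappa$ and $Y=\sum_i\omega^{X_i}+Z$, where $Z$ is independent noise of power $K/P$. Then every subspace $U\subseteq\F_p^\kappa$ satisfies
\[
f(U):=I(X;Y\mid X+U)\ \ge\ (1-\delta)\,\nu\Gamma\,\frac{\dim U}{\kappa},
\]
where $X+U$ denotes the coset containing $X$.
\end{lemma}
\begin{proof}
We have
\[
f(U)=\dim U\,\log p-H(X\mid Y)+H(X+U\mid Y).
\]
The cosets $X+U$ and $X+U'$ together determine $X+(U\cap U')$, and each of them determines $X+(U+U')$. Submodularity of entropy therefore gives
\[
f(U+U')+f(U\cap U')\le f(U)+f(U').
\]
Let $\lambda$ be the minimum of $f(U)/\dim U$ over $U\neq0$. The function $f(U)-\lambda\dim U$ is nonnegative and submodular, so its zeros are closed under sums. Its largest zero is thus a nonzero subspace that is invariant under permutations of the coordinates. If an invariant subspace contains a nonconstant vector, then subtracting a transposed copy shows that it contains the hyperplane $U_0=\{\sum x_i=0\}$. So $\lambda$ is attained at $\F_p^\kappa$, at $U_0$, or at the line of constant vectors. We bound $f$ on these three as $K\to\infty$, uniformly in $p$ and $\kappa$.

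Write $S=\sum_i\omega^{X_i}$. Its summands are bounded and centered, with covariance $I/\nu$. Along any sequence on which $\kappa/K$ converges, $(S,Y)/\sqrt K$ converges weakly to a Gaussian input and output with signal-to-noise ratio at least $P$. Mutual information is lower semicontinuous, so $f(\F_p^\kappa)=I(S;Y)\ge\nu\Gamma-o(1)$.

Next, $\sum X_i$ is independent of $(X_2,\cdots,X_\kappa)$, so
\[
f(\F_p^\kappa)-f(U_0)=I\big(\textstyle\sum X_i;Y\big)\le I(X_1;Y\mid X_2,\cdots,X_\kappa)\le P/K.
\]

Finally, let $U$ be the constant line. Resampling $X$ within its coset multiplies $S$ by an independent uniform root $\omega^\xi$. By the Paley--Zygmund inequality, $|S|^2\ge K/2$ with probability at least $1/12$. Also $|1-\omega^\xi|\ge1$ with probability at least $1/3$. When both hold, the two Gaussian laws of $Y$ have total variation distance bounded below in terms of $P$. The triangle inequality and Pinsker's inequality give $f(U)\ge c(P)>0$, which exceeds $\nu\Gamma/\kappa$ for large $K$.

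In every case $\lambda\ge(\nu\Gamma-o(1))/\kappa$.
\end{proof}

\subsection{Superpositions of Characters}
Call a family of vectors \emph{$r$-independent} if every subfamily of size at most $r$ is linearly independent.

\begin{lemma}[Decoding Characters]\label{Lm:Char}
For every $\epsilon>0$ there are an integer $K_0$ and $c>0$, depending only on $\epsilon$ and $P$, with the following property. Put $\Lambda=\log(kp\ell)$. Suppose that $p^2\Lambda^3\le c\ell$ and that $K=k/p^a\in[K_0,4K_0]$ for some integer $a\ge0$. Then there is a random list $\chi$ of $L$ characters of $\F_p^\ell$, where
\[
k\le L\le(1+\epsilon)\frac{k\ell\log p}{\nu\Gamma},
\]
and a decoder running in time $e^{O(\Lambda)}$, such that the following holds. Every fixed $8K_0$-independent set $M$ of at most $k$ vectors is recovered with probability $1-O(e^{-3\Lambda})$ from $\sum_{m\in M}\chi(m)$, observed with independent noise of known power at most $k/P$ in each coordinate.
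\end{lemma}
\begin{proof}
The decoder can add noise, so assume the power is exactly $k/P$. We choose constants in the following order: a small $\delta$, a large $K_0$, a large $A$, and a small $c$.

We use one observation twice. Suppose $H$ is a linear map into $\F_p^j$, $\theta$ is a character, and the list contains $\omega^{\dprod{y}{Hm}}\theta(m)$ for all $y\in\F_p^j$. Fourier inversion then gives, for every \emph{bucket} $x\in\F_p^j$,
\begin{equation}\label{Eq:Bucket}
\sum_{m\in M:\,Hm=x}\theta(m)\ +\ \text{noise of power }\frac{k}{Pp^j}.
\end{equation}

\emph{Step 1: names.} Let $G$ be a uniform linear map into $\F_p^{a_0}$, where $a_0=\lceil(8K_0+3)\Lambda/\log p\rceil$. Call $Gm$ the name of $m$. There are at most $(kp)^{8K_0}$ nontrivial combinations of at most $8K_0$ elements of $M$. So the names are $8K_0$-independent except with probability $e^{-3\Lambda}$. Fix such a $G$.

To recover the names, use $\lceil6\Lambda\rceil$ independent rounds. Each round draws a uniform linear map $H'$ from names to $\F_p^{a_1}$, where $Ak\Lambda\le p^{a_1}\le pAk\Lambda$. For every $i\le a_0$, apply (\ref{Eq:Bucket}) with $\theta=1$ to the map $m\mapsto(H'Gm,(Gm)_i)$. This uses $O(kp^2\Lambda^3)$ characters in all. The noise has power at most $1/(AP\Lambda)$, so for large $A$, rounding gives every count exactly except with probability $e^{-3\Lambda}$. A value of $H'$ taken by exactly one name then reveals all coordinates of that name. Each name is alone with probability at least $1/2$ per round. Hence all names are recovered except with probability $O(e^{-3\Lambda})$.

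\emph{Step 2: the main code.} Let $s=\lceil A\Lambda/\log p\rceil$. Encode $m$ by a Reed--Solomon code over $\F_{p^s}$ of dimension $\lceil\ell/s\rceil$ and length $R=\lceil(1+\delta)\lceil\ell/s\rceil\rceil\le p^s$. Its symbols $u_r(m)\in\F_p^s$ are linear in $m$, and $\delta R/4$ symbol errors can be corrected in polynomial time. Put
\[
\kappa=\lceil(1+\delta)K\rceil,\qquad L_0=\Big\lceil\frac{\kappa s\log p}{(1-3\delta)\nu\Gamma}\Big\rceil.
\]
For each $r\le R$, draw a uniform linear map $H_r$ from names to $\F_p^a$. For each $t\le L_0$, draw uniform $\alpha_{rt}\in\F_p^{a_0}$ and $\beta_{rt}\in\F_p^s$. Apply (\ref{Eq:Bucket}) with
\[
H=H_rG,\qquad \theta(m)=\omega^{\dprod{\alpha_{rt}}{Gm}+\dprod{\beta_{rt}}{u_r(m)}}.
\]
This uses $Rp^aL_0\le(1+O(\delta))k\ell\log p/(\nu\Gamma)$ characters, with an absolute implied constant. For small $c$, Step 1 adds at most a further fraction $\delta$, which gives the bound on $L$.

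The decoder knows which names lie in each bucket. If there are at most $\kappa$ of them, it finds their symbols by maximum likelihood, trying at most $p^{s\kappa}=e^{O(\Lambda)}$ possibilities. Otherwise it assigns arbitrary symbols. It then decodes the Reed--Solomon word attached to each name.

\emph{Step 3: errors.} Fix $m\in M$ and $r$, and drop $r$ from the notation. Any three names are linearly independent, so the events that the other elements join the bucket of $m$ are pairwise independent. By Chebyshev's inequality, for large $K_0$ this bucket has $\kappa'\le\kappa$ elements except with probability $\delta/20$.

Condition on these elements $m_1,\cdots,m_{\kappa'}$. Their names are linearly independent, so the vector
\[
X_t=\big(\dprod{\alpha_t}{Gm_i}+\dprod{\beta_t}{u(m_i)}\big)_{i\le\kappa'}
\]
is uniform and independent of $\beta_t$. We observe $Y_t=\sum_i\omega^{X_{ti}}+Z_t$, with noise of power $K/P$. Let $\rho(y\mid x)$ be the density of this channel.

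A wrong hypothesis has the form $(u(m_i)+e_i)_i$. It shifts $X_t$ by $(\dprod{\beta_t}{e_i})_i$. These shifts are independent and uniform on a nonzero subspace $U$ determined by the $e_i$, and they are independent of $(X_t,Y_t)_t$. Each $U$ arises from at most $p^{s\dim U}$ hypotheses. Define
\[
\iota_U(x,y)=\log\frac{\rho(y\mid x)}{|U|^{-1}\sum_{z\in U}\rho(y\mid x+z)}.
\]
Given $(X_t,Y_t)_t$, Markov's inequality shows that one such hypothesis is at least as likely as the truth with probability at most $\exp(-\sum_t\iota_U(X_t,Y_t))$.

The mean of $\iota_U(X_t,Y_t)$ is $f(U)$. Padding $U$ with zeros does not change $f(U)$, so Lemma \ref{Lm:Sym} applies. Moreover, $|\iota_U(X_t,Y_t)|\le C_1(1+|Z_t|)$, where $C_1$ depends only on $K_0$ and $P$. Sub-Gaussian concentration gives
\[
\sum_t\iota_U(X_t,Y_t)\ge(1-2\delta)L_0\nu\Gamma\frac{\dim U}{\kappa}\ge(1+\delta)\,s\dim U\,\log p
\]
except with probability $e^{-c_1L_0}$, where $c_1=c_1(\delta,K_0,P)>0$. There are at most $p^{\kappa^2}$ subspaces. The bucket is therefore decoded wrongly with probability at most
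\[
p^{\kappa^2}\big(e^{-c_1L_0}+p^{-\delta s}\big)\le\delta/20
\]
for large $A$.

Thus each symbol of $m$ is wrong with probability at most $\delta/10$, independently over $r$. More than $\delta R/4$ symbols are wrong with probability $e^{-\Omega(\delta R)}$, which is at most $e^{-4\Lambda}$ for small $c$. A union bound over $M$ completes the proof.
\end{proof}

\begin{theorem}[Optimal Hadamard Codes]\label{Thm:Hadamard}
For every $\epsilon,P>0$ there is $K_0$ such that the following holds for $K_0\le k\le\exp(n^{1/10})$ and all $d\ge2$. There is a random Hadamard representation of $n$-tuples of dimension
\[
N\le(1+\epsilon)\frac{kn\lceil\log_2d\rceil\log 2}{\Gamma}
\]
for which $k$ independent uniform tuples are recovered from their noisy superposition with probability $1-o(1)$, in time polynomial in $k$, $n$ and $\log d$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{Lm:Char} with $p=2$ and $\ell=n\lceil\log_2d\rceil$. Its hypotheses hold for large $n$. Let $m_j(v)\in\F_2^\ell$ contain the binary label of $v$ in block $j$ and zeros elsewhere, and set $e_j(v)=\chi(m_j(v))$. A tuple is then embedded as $N^{-1/2}\chi(\sum_jm_j(v_j))$. The $k$ vectors $\sum_jm_j(v_j)$ are $8K_0$-independent except with probability $(2k)^{8K_0}d^{-n}=o(1)$. Multiplying $Y$ by $\sqrt N$ gives exactly the observation in the lemma.
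\end{proof}

\subsection{Summary}
For tuples, the Hadamard product is an optimal binding once its codes are chosen well. This relies on a separate codebook for each position, since the product itself records neither order nor nesting.

\section{Capacity of Iterated Representations}
We now embed all terms with one codebook and one operation. Each term will have a \emph{state}, which selects a block of coordinates, and a \emph{message}, whose characters fill that block. Binding combines the two states, adds the two messages, and adds a short record of the pair of states. Two things must hold at once. The states must fill the blocks evenly, and the sum of the records must determine the term while having length only about $n\log d$.

Fix a small $\delta>0$, and take $K_0$ from Lemma \ref{Lm:Char} with $\epsilon=\delta$. Until Section \ref{Sec:Worst} we assume
\begin{equation}\label{Eq:Range}
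d\ge(\log k)^C,\qquad (nd)^C\le k\le\exp(n^{1/10}),
\end{equation}
where $C$ is large in terms of $\delta$ and $P$. For example, we may take $d=n$ and $k=n^{2C}$. The constants in $O(\delta)$ are absolute.

Let $t=\lceil A_1\log k\rceil$ for a large constant $A_1=A_1(\delta,K_0)$, and let $p\in(2t,4t]$ be prime. Let $a$ be the largest integer with $k/(K_0p^a)\ge2k^\delta$, and put
\[
q=\Big\lfloor\frac{k}{K_0p^a}\Big\rfloor,\qquad k_1=\Big\lceil(1+\delta)^2\frac kq\Big\rceil,\qquad b=\Big\lceil\frac{3\delta\log k}{\log d}\Big\rceil.
\]
Then $k^\delta\le q\le k^{2\delta}$, $k_1/p^a\in[K_0,4K_0]$, $k^{3\delta}\le d^b\le k^{4\delta}$, and $b<n$. Call a term \emph{small} if its order is at most $b$, and \emph{large} otherwise. The set $\mathcal S$ of small terms has size at most $(4d)^b\le k^{8\delta}$.

\subsection{States}
Let $\Sigma=\mathcal S\sqcup\Z_q$. Draw independent maps $\pi,\pi':\Sigma\to\Z_q$, each of which is a uniform permutation on $\Z_q$ and has independent uniform values on $\mathcal S$. Also draw a uniform function $\varphi:\mathcal S^2\to\Z_q$. Define
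\[
x*y=\begin{cases}
(x,y)&x,y\in\mathcal S\text{ and }(x,y)\text{ is small},\\
\varphi(x,y)&x,y\in\mathcal S\text{ and }(x,y)\text{ is large},\\
\pi(x)+\pi'(y)&\text{otherwise}.
\end{cases}
\]
The state of a term is defined by $h(v)=v$ for atoms and $h((A,B))=h(A)*h(B)$. A small term is its own state, and a large term has its state in $\Z_q$.

\begin{lemma}[Separation and Balance]\label{Lm:State}
The states have the following properties.
\begin{enumerate}
\item Let $\mathcal A$ be a fixed set of $m$ large terms that is closed under taking large subterms. Then $h$ is injective on $\mathcal A$ with probability at least $1-2m^2/q$.
\item Let $T_1,\cdots,T_k$ have fixed shapes of order $n$ and independent uniform labels. With probability $1-o(1)$, no state is taken by more than $k_1$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\lambda,\lambda'$ agree with $\pi,\pi'$ on $\mathcal S$ and have independent uniform values on $\mathcal A$. For $(A,B)\in\mathcal A$, set $\tilde h((A,B))=\varphi(A,B)$ if both children are small, and $\lambda(A)+\lambda'(B)$ otherwise. The difference of $\tilde h$ at two distinct terms is uniform. So $\tilde h,\lambda,\lambda'$ are all injective on $\mathcal A$ with probability at least $1-3\binom m2/q$.

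Condition on $\varphi$ and on the values on $\mathcal S$. For each choice of $(\lambda,\lambda')$ that makes all three maps injective, the event
\[
\pi\circ\tilde h=\lambda\quad\text{and}\quad\pi'\circ\tilde h=\lambda'\quad\text{on }\mathcal A
\]
has probability at least $q^{-2m}$. On this event $h=\tilde h$ by induction. Hence $\lambda=\pi\circ h$ and $\lambda'=\pi'\circ h$, so different choices give disjoint events. Summing over the choices proves the claim.

(2) Consider a large shape whose two children are small. It has at least $d^b\ge k^\delta q$ labelings, and $\varphi$ gives them independent uniform states. There are only polynomially many such shapes in $k$. By the Chernoff bound, with probability $1-o(1)$ no state receives more than a fraction $(1+\delta)/q$ of the labelings of any such shape. Fix an operation with this property.

Each $T_i$ has a subterm of this kind. Given the labels outside it, $h(T_i)$ is a bijective function of its state, since $\pi$ and $\pi'$ permute $\Z_q$. So $h(T_i)$ takes each value with probability at most $(1+\delta)/q$, independently over $i$. A second Chernoff bound finishes the proof.
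\end{proof}

\subsection{Messages}
Since $q$ is much smaller than $k$, some of the $k$ terms will contain colliding subterms. We therefore use $J$ independent copies $*_j,h_j$ of the operation, called \emph{layers}, each carrying about a fraction $1/J$ of the information. Put
\[
J_0=\lceil4/\delta\rceil,\qquad J=\lceil2J_0/\delta\rceil,\qquad D=(2^J\cdot64d)^{1/(J-2J_0)}.
\]
The \emph{production} of a large term $(A,B)$ in layer $j$ is $(h_j(A),h_j(B))$. If both children are large, its \emph{weight} is $w_0=\lceil2\log_d(2n)\rceil$. Otherwise its weight is the total order of its small children. The weight can be read from the production. A term of order $n$ has at most $n/b$ nodes with two large children, so by (\ref{Eq:Range}) its large nodes have total weight at most
\begin{equation}\label{Eq:Weight}
n+w_0n/b\le(1+\delta)n.
\end{equation}

Let $n'=\lceil(1+\delta)n/t\rceil$ and $t'=\lceil(1+\delta)t\rceil<p$. Let $\F$ be the smallest field of characteristic $p$ with $|\F|\ge tD$. A \emph{cell} is a pair in $\{1,\cdots,n'\}\times\F$, and its first entry is its \emph{bin}. In each layer, give every possible production of weight $w$ a list of $w$ independent uniform cells. Also give every atom a uniform \emph{tag} in $\F_p^t$, shared by all layers. The tag of a term is the sum of the tags of its leaves.

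The \emph{record} $c_j(x,y)\in\F_p^\ell$ of a production has two parts:
\begin{enumerate}
\item the sum of the tags of its small children;
\item for every bin $i$ and $0\le r\le t'$, the power sum $\sum z^r$ over its cells $(i,z)$, where $z^0=1$.
\end{enumerate}
The \emph{message} $m_j(T)$ is the sum of the records at all large nodes of $T$, and is zero for small $T$. For large $T$, its first part is the tag of $T$. If a bin receives at most $t'$ cells from $T$, counted with multiplicity, then Newton's identities recover those cells from the second part, because $t'<p$.

We have $\ell=t+n'(t'+1)\log_p|\F|\ge n$ and $|\F|\le ptD$. Since $\log(pt)\le3\log\log k$ for large $n$, (\ref{Eq:Range}) gives
\begin{equation}\label{Eq:Length}
J\ell\log p\le(1+O(\delta))\,n\log d.
\end{equation}

\begin{lemma}[Parsing]\label{Lm:Parse}
Let $T$ be a fixed term of order $n$ in which no large subterm occurs more than $\mu=\lceil1/\delta\rceil$ times. With probability $1-O(k^{-2})$, $T$ is recovered from $(h_j(T),m_j(T))_{j\le J}$ in time polynomial in $k$.
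\end{lemma}
\begin{proof}
The parser first reconstructs a set $\Phi_j$ of cells from each message. This set may be wrong if a bin overflows. The parser then builds terms from the bottom up. A large term of order at most $n$ is \emph{eligible} once all its large children have been accepted. An eligible term is accepted if, in at least $J-J_0$ layers $j$, all cells of its production lie in $\Phi_j$. The parser aborts if it accepts more than $2n$ terms, so it makes at most $(2n+|\mathcal S|)^2$ tests. It outputs an accepted term that has the given state in every layer.

\emph{An ideal process.} Give each large \emph{term} its own independent list of cells in each layer, of length equal to its weight. Expose the cells of the large subterms of $T$ first, let $\tilde\Phi_j$ be the resulting set in layer $j$, and accept these subterms. Then test the other eligible terms one at a time against the sets $\tilde\Phi_j$, using the weaker threshold $J-2J_0$. Stop if $n$ of these other terms are accepted. Let $\mathcal A$ be the final accepted set.

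By (\ref{Eq:Weight}), $\tilde\Phi_j$ contains at most a fraction $1/D$ of the cells. Given the past, a test of weight $w$ therefore succeeds with probability at most
\[
2^JD^{-w(J-2J_0)}\le(64d)^{-w}.
\]
Fewer than $2n$ terms are ever accepted. Splitting the tests by their number of large children, the sum of these conditional probabilities is at most
\[
(1+4n)\sum_{s\ge1}\frac{(4d)^s}{(64d)^s}+(2n)^2d^{-w_0}\le\frac{4n+16}{15}\le\frac n3
\]
for $n\ge16$. The exponential moment bound shows that $n$ tests succeed with probability at most $\exp(-n+(e-1)n/3)\le k^{-2}$. Outside this event, the process tests every eligible term.

The number of cells that $T$ places in a given bin, with multiplicity, is a sum of independent variables in $[0,\mu]$ with total mean at most $t$. It exceeds $t'$ with probability at most $\exp(-\delta^2t/(3\mu))$. For large $A_1$, no bin in any layer overflows, except with probability $k^{-2}$.

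\emph{Coupling.} Draw the operations $*_j$ independently of the ideal process. Whenever that process exposes the cells of a term in layer $j$, assign them to the term's production, unless this production already has cells. At the end, give fresh cells to all remaining productions. Every assignment uses fresh uniform cells, so the resulting tables have the correct distribution and are independent of the operations.

Call layer $j$ \emph{good} if $h_j$ is injective on $\mathcal A$. Given the ideal process, Lemma \ref{Lm:State} shows that the layers fail to be good independently, each with probability at most $8n^2/q\le k^{-\delta/2}$. So at most $J_0$ layers fail, except with probability $2^Jk^{-2}$.

In a good layer, distinct exposed terms have distinct productions, since their large children lie in $\mathcal A$. Their real and ideal cells thus agree, and $\Phi_j=\tilde\Phi_j$. The parser therefore accepts every large subterm of $T$. Conversely, any term it accepts passes in at least $J-2J_0$ good layers, so by induction that term lies in $\mathcal A$. Hence the parser does not abort. Finally, in any good layer, $T$ is the only member of $\mathcal A$ with state $h_j(T)$.
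\end{proof}

\subsection{The Binding Operation}

\begin{theorem}[Optimal Iterated Binding]\label{Thm:Main}
For every $\epsilon,P>0$ there is $C$ such that, in the range (\ref{Eq:Range}), there is a random iterated representation of dimension
\[
N\le(1+\epsilon)\,\frac{kn\log d}{\frac12\log(1+P)}
\]
with the following properties.
\begin{enumerate}
\item Let $T_1,\cdots,T_k$ have arbitrary fixed shapes of order $n$, unknown to the decoder, and independent uniform labels. Then all of them are recovered from their noisy superposition with probability $1-o(1)$.
\item Constructing the representation and decoding take time polynomial in $N$. Binding any two vectors takes $O(N^{1+\epsilon})$ arithmetic operations.
\end{enumerate}
By Theorem \ref{Thm:Lower}, the factor $1+\epsilon$ cannot be replaced by $1-\epsilon$.
\end{theorem}
\begin{proof}
Take $\chi$ from Lemma \ref{Lm:Char} with parameters $k_1,p,\ell$ and accuracy $\delta$, and let $L$ be its length. The lemma applies because $p$ and $\log(k_1p\ell)$ are $O(n^{1/10})$, while $\ell\ge n$. Let
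\[
V=\R^{\mathcal S}\oplus\bigoplus_{j\le J}\ \bigoplus_{x\in\Z_q}\CC^L,
\]
regarded as a real space. For $u\in V$, let $u_S$ be its coordinate at $S\in\mathcal S$. For $x\in\Z_q$, let $u_{j,x}$ be $\sqrt{JL}$ times its block $(j,x)$. For $x\in\mathcal S$, let $u_{j,x}\in\CC^L$ be the vector whose entries all equal $u_x$. Define
\begin{equation}\label{Eq:Psi}
\psi(u,v)_{j,z}=\sum_{x,y\in\Sigma:\ x*_jy=z}\chi(c_j(x,y))\odot u_{j,x}\odot v_{j,y}\qquad(z\in\Z_q).
\end{equation}
For small $(A,B)$ put $\psi(u,v)_{(A,B)}=u_Av_B$, and let the atom coordinates of $\psi(u,v)$ be zero. This map is bilinear.

Embed each small term as its basis vector. For large $T$, set $E(T)_{j,h_j(T)}=\chi(m_j(T))$ in every layer, with all other coordinates zero. These are unit vectors. For every term $T$ and every $x\in\Sigma$, the vector $E(T)_{j,x}$ equals $\chi(m_j(T))$ if $x=h_j(T)$ and is zero otherwise. Since $\chi$ turns sums into Hadamard products, $\psi(E(A),E(B))=E((A,B))$.

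By (\ref{Eq:Length}) and Lemma \ref{Lm:Char} with $\nu=2$,
\[
N=|\mathcal S|+2JqL\le k^{8\delta}+(1+\delta)\frac{qk_1\cdot J\ell\log p}{\Gamma}\le(1+O(\delta))N^*.
\]
Evaluating $\psi$ takes $O(J|\Sigma|^2L)=O(k^{16\delta}N)$ operations, and $N\ge k$. Both bounds are as claimed for small $\delta$.

It remains to decode. We first check two properties of the random terms.

\emph{Their tags are $8K_0$-independent.} Consider the vector in $\F_p^d$ that counts the atoms of $T_i$. Given all but $t$ of the labels, this vector determines the multiset of the remaining ones, because $t<p$. So it takes any given value with probability at most $t!/d^t\le2^{-t}$. A fixed nontrivial combination of tags therefore vanishes with probability at most $2^{-t}+p^{-t}$. For large $A_1$, a union bound over $(kp)^{8K_0}$ combinations gives failure probability $o(1)$.

\emph{No $T_i$ repeats a large subterm more than $\mu$ times.} Distinct occurrences of a subterm are disjoint. So this fails for a given $i$ with probability at most $n^{\mu+1}d^{-b\mu}\le n^{\mu+1}k^{-3}\le k^{-2}$.

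By Lemma \ref{Lm:State}, we may also assume that each block $(j,x)$ holds at most $k_1$ terms. Their messages are $8K_0$-independent because their tags are. The vector $Y_{j,x}$ is the sum of their character vectors, with noise of power
\[
2JL\cdot\frac{k}{PN}\le\frac{k}{Pq}\le\frac{k_1}{P}.
\]
Lemma \ref{Lm:Char} recovers the messages in all blocks, except with probability $O(Jqk_1^{-3})=o(1)$. The tags are distinct and are shared by the layers. Grouping the messages by tag therefore gives $(h_j(T_i),m_j(T_i))_{j\le J}$ for each $i$. Lemma \ref{Lm:Parse} now recovers all $k$ terms, except with probability $O(1/k)$.
\end{proof}

\subsection{Generalizing to Arbitrary Superpositions}\label{Sec:Worst}
Terms produced by a computation are rarely independent. For example, binding two superpositions gives the superposition of all pairs, and these share most of their subterms. A variant of the construction handles any set of terms. We no longer assume (\ref{Eq:Range}). Let $\tau=n^{o(1)}$ be the largest number of divisors of an integer up to $2n$, and put $\sigma=\lfloor\log_2n\rfloor+1$.

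\begin{lemma}[Collisions of Arbitrary Terms]\label{Lm:Collide}
For $q\ge16n^4$ there is a random operation $*$ on a set $\Sigma$ of $\sigma q$ states, together with random states for the atoms, such that any two distinct terms of order at most $n$ have the same state with probability at most $6\sigma\tau/q$.
\end{lemma}
\begin{proof}
Define the \emph{level}, or Strahler number, of a term as follows. Atoms have level $0$. A pair has the larger of its children's levels if these differ, and their common level plus one otherwise. A term of order at most $n$ has level less than $\sigma$.

A state consists of a level and a value in $\{1,\cdots,q\}$. Atoms get independent uniform values. If $x$ and $y$ have equal levels, the value of $x*y$ is an independent uniform function of $(x,y)$, and its level is capped at $\sigma-1$. Otherwise, the value of $x*y$ is obtained by applying a uniform permutation to the value of the argument of higher level. We use an independent permutation for each choice of the higher level, the lower state, and the side.

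We first bound the probability that a nontrivial reduced word $w$ of length at most $2n$ in independent uniform permutations fixes a given point. This step follows Broder and Shamir \cite{broder}. Expose the trajectory one step at a time. Call a step a \emph{coincidence} if it is not determined by the earlier steps and lands on a visited point. A closed trajectory has at least one coincidence. Two or more occur with probability at most $(2n)^4/(q-2n)^2$.

If a closed trajectory has exactly one, then the exposed graph is a cycle joined to the starting point by a possibly empty path. So $w=\alpha\beta^j\alpha^{-1}$, where $\beta$ labels the cycle and is cyclically reduced. Here $\alpha$ is determined by $w$, and there are at most $\tau$ choices for the length of $\beta$. Each choice fixes the time and the target of the coincidence, so it has probability at most $1/(q-2n)$. The total probability is at most $6\tau/q$.

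We now show by induction that two distinct terms of level $s$ collide with probability at most $6(s+1)\tau/q$. Terms of different levels never collide, and the case $s=0$ is clear. For $s\ge1$, descend from the root through children of level $s$ until reaching a node whose children both have level $s-1$. The term is described by this \emph{base pair} and by the sequence of siblings passed on the way, with their sides. All terms in the description have level less than $s$.

Replace these terms by their states. The two descriptions can become equal only if they have the same length and sides and their first pair of differing terms collides. By induction this has probability at most $6s\tau/q$. Otherwise, condition on the randomness of the lower levels. If the base pairs have different states, the two starting values are independent and uniform, and the collision probability is $1/q$. If they have the same states, then two distinct words of length at most $n$ are applied to the same value, and the bound above gives $6\tau/q$.
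\end{proof}

\begin{theorem}[Decoding Arbitrary Superpositions]\label{Thm:Worst}
For fixed $P$ and all $k,n,d$, there is a random iterated representation of dimension
\[
N\le(k+n^4)\,n^{1+o(1)}\log^3(kd)
\]
such that every fixed set of at most $k$ terms of order at most $n$ is recovered from its noisy superposition with probability $1-O(1/n)$, in time polynomial in $k$, $n$ and $d$.
\end{theorem}
\begin{proof}
Let $\Lambda=\log(2knd)$ and $q=\lceil C(k+n^4)\tau\Lambda\rceil$, where $C=C(P)$ is large. Use $J=\lceil3\Lambda\rceil$ independent layers from Lemma \ref{Lm:Collide}.

The \emph{item} at a leaf is its atom, and the item at an internal node is the pair of states of its children. An item determines the state of its node. Identify the items with distinct elements of a prime field $\F_Q$, where $d+|\Sigma|^2<Q\le2(d+|\Sigma|^2)$. The message of a term lists the power sums $s_0,\cdots,s_{2n}$ of the items at all its nodes. Let $\chi$ consist of the trivial character and the characters $\exp(2\pi i\,2^js_r/Q)$ for $0\le r\le2n$ and $0\le j\le\log_2Q$. Its length is $L=O(n\Lambda)$.

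Take one block $\CC^L$ for each layer and state. Embed every term, including the atoms, as the large terms were embedded in Theorem \ref{Thm:Main}. Formula (\ref{Eq:Psi}), with $c_j(x,y)$ the vector of powers of the item $(x,y)$, again gives an iterated representation. Its dimension is $N=2J\sigma qL$, which satisfies the stated bound.

After rescaling, the noise has power $k/(P\sigma q)\le1/(CP\Lambda)$. With probability $1-O(1/n)$ it is below $1/10$ in every coordinate. The trivial character then identifies the blocks holding exactly one term. In such a block each power sum is determined, since for $s\ne s'$ some $2^j(s-s')/Q$ is at distance at least $1/4$ from the integers. Newton's identities then give the multiset of items.

If distinct items in this multiset yield distinct states, we unfold the term from its root state. This is correct because each state then identifies its item. Otherwise we discard the block. So the decoder outputs only stored terms. A layer outputs a stored term $T$ unless $T$ collides with another stored term or two distinct subterms of $T$ collide. This has probability at most $(k+2n^2)\cdot6\sigma\tau/q\le1/2$. Some term is missed by all layers with probability at most $k2^{-J}\le1/n$.
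\end{proof}

\subsection{Summary}
Requiring all codewords to be generated by a single bilinear operation costs asymptotically nothing for randomly labeled terms in the range (\ref{Eq:Range}). For arbitrary sets of $k\ge n^4$ terms, dimension $n^{o(1)}\log^3(kd)\,N^*$ suffices.

\section{Memory and Capacity Comparison}
With orthonormal atoms, the tensor product uses $d^n$ dimensions however few terms are stored. When $k$ and $d$ are polynomial in $n$, the information it stores per dimension is therefore exponentially small. The Hadamard product with random codes avoids this cost, but factoring it efficiently would solve LPN. The representations of Theorems \ref{Thm:Hadamard} and \ref{Thm:Main} approach $\frac12\log_2(1+P)$ bits per dimension, which is the best possible ratio, and they can be factored in polynomial time.

These results have limits. The decoding exponents in Theorems \ref{Thm:Hadamard} and \ref{Thm:Main} depend on $\epsilon$ and $P$ and are large, so we make no claim about practical sizes. The sharp constant for nested terms is proved only for random labels and for $k\ge(nd)^C$. Theorem \ref{Thm:Worst} holds for each fixed set with high probability, and not for all sets at once. We do not know whether dimension $O(kn\log d)$ suffices for nested terms when $k$ is bounded.

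\section{Conclusion}
We found the optimal memory-capacity ratio for sparse superpositions of complex terms, and showed that a fixed-dimension bilinear binding attains it with polynomial time recovery. The exponential size of the tensor product in \cite{qiu} is the price of exact \emph{linear} queries on all superpositions. If the number of stored terms is limited and the decoder may be nonlinear, then binding can still respect superposition, nest to any depth, and be undone exactly, at the Shannon limit.

\end{document}
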